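# A Short Proof of Scalability for Black-Box Variational Inference with Structured Variational Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box variational inference (BBVI) scales better when the scale matrix of the variational family follows the sparsity of the model. Ko et al. (2024) quantified this with an iteration complexity in which an effective dimensionality replaces the dimension of the posterior. Their proof establishes convex expected smoothness of the gradient estimator, transfers its variance to the optimum, and applies the general theory of proximal stochastic gradient descent. We prove the same theorem, with the same assumptions and constants, without these steps. The mean gradient step of BBVI consists of orthonormal coefficients of an ordinary gradient step on the target, so it is a contraction by Bessel's inequality. The noise is then controlled by one fourth-moment identity. The complete argument takes about a page and imports no result on variational inference or stochastic optimization.

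## 1 Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias & Lázaro-Gredilla, 2014) was in wide use long before its convergence was understood. Building on Domke (2019, 2020), Domke et al. (2023) and Kim et al. (2023) obtained complexity bounds for smooth, strongly log-concave posteriors. For full-rank families, these bounds carry a factor of the dimension $d$. This is costly in hierarchical models, where each datapoint brings its own latent variables.

Ko et al. (2024) showed that a sparse scale matrix replaces $d$ by an *effective dimensionality* $d^*$, the largest number of noise coordinates seen by one component of the likelihood. In a two-level hierarchy, $d^*$ does not grow with the dataset. Their proof uses about a dozen auxiliary results, together with imported theorems on the regularity of the variational objective. The shorter analyses that we know of do not recover their bound (Section 3.1). This leads us to ask, "How much of this machinery does the theorem need?"

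We show that two short lemmas suffice. The earlier proof compares the *random* update at the current iterate with the *random* update at the optimum, and so it must control how the noise varies between two points. We compare only the *mean* updates. This can be done in the space of latent variables, where it reduces to the contractivity of gradient descent.

1. **Contraction of the Mean Step:** Lemma 1 shows that the mean gradient step contracts for every sparsity pattern. It takes the place of the smoothness and strong convexity theorems for the energy.
2. **Complexity at Full Strength:** Theorem 2, the main theorem of Ko et al., follows from Lemma 1 and the variance bound in Theorem 1. Expected smoothness, Bregman divergences, and variance transfer are not used.
3. **Hierarchical Models:** Corollary 1 recovers their guarantee for bordered block-diagonal scale matrices.

## 2 Preliminaries

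**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a random vector or matrix $X$, we write $\operatorname{tr}\mathbb V X=\mathbb E\|X-\mathbb EX\|^2$. An index set used as a subscript selects rows.

### 2.1 Variational Inference

The target is a density proportional to $e^{-\ell}$ on $\mathbb R^d$, where

$$\ell(z)=\sum_{n=1}^N\ell_n(z_{S_n})$$

and $S_n\subseteq\{1,\dots,d\}$ lists the coordinates used by the $n$th component. Given a family $(q_\lambda)_{\lambda\in\Lambda}$, BBVI minimizes the negative evidence lower bound $F=f+h$. Here, $f(\lambda)=\mathbb E_{z\sim q_\lambda}\ell(z)$ is the *energy* and $h(\lambda)$ is the negative entropy of $q_\lambda$.

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$\mu$-strongly convex* if it remains convex after subtracting $\frac\mu2\|\cdot\|^2$. The components $\ell_n$ need not be convex.

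### 2.2 Variational Family

**Assumption 1 (Base Distribution).** The variables $u_1,\dots,u_d$ are i.i.d., with $\mathbb Eu_j=\mathbb Eu_j^3=0$, $\mathbb Eu_j^2=1$, and $\mathbb Eu_j^4=k_\varphi<\infty$.

This assumption is in force throughout, and it implies $k_\varphi\ge1$. We adjoin a constant coordinate to the noise and collect the location $m$ and scale $C$ in one matrix, with columns numbered $0,\dots,d$:

$$u_0=1,\qquad u=(u_0,u_1,\dots,u_d)^\top,\qquad \lambda=[\,m\;\;C\,].$$

The location-scale distribution $q_\lambda$ is the law of $\lambda u$. The random variables $u_0,\dots,u_d$ are orthonormal in $L^2$, so $\mathbb E\|\lambda u\|^2=\|\lambda\|^2$.

### 2.3 Scale Parameterization

A *structure* is a set $\mathcal E\subseteq\{(i,j):1\le i\le d,\ 0\le j\le i\}$ of free entries that contains every $(i,0)$ and $(i,i)$. Parameters and gradients belong to the space of matrices vanishing outside $\mathcal E$. The domain $\Lambda$ is the open subset of this space on which all $C_{ii}>0$. Up to a constant,

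$$h(\lambda)=-\sum_{i=1}^d\log C_{ii}.$$

**Effective Dimensionality.** Write $\lambda_{S_n}=[\,m_n\;\;C_n\,]$ and define

$$J_n=\{j:(i,j)\in\mathcal E\text{ for some }i\in S_n\},\qquad d^*=\max_n|J_n|-1.$$

Subtracting one discounts the location column. Thus $d^*$ is the largest number of columns of any $C_n$ that are allowed to be nonzero, as in Ko et al. (2024).

### 2.4 Stochastic Proximal Gradient Descent

By the chain rule, the reparameterization gradient $g(\lambda;u)=\nabla_\lambda\ell(\lambda u)$ has entries

$$g(\lambda;u)_{ij}=u_j\,\partial_i\ell(\lambda u),\qquad(i,j)\in\mathcal E.\tag{1}$$

Let $g_M(\lambda)$ be the average of $M$ independent copies. For smooth $\ell$, the gradient $\nabla\ell$ grows at most linearly, so dominated convergence gives $\mathbb Eg_M(\lambda)=\nabla f(\lambda)$.

Starting from $\lambda_0\in\Lambda$ and drawing fresh noise at each step, proximal stochastic gradient descent (SGD) iterates

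$$\lambda_{t+1}=\operatorname{prox}_{\gamma h}\big(\lambda_t-\gamma g_M(\lambda_t)\big),\qquad \operatorname{prox}_{\gamma h}(v)=\arg\min_{\lambda\in\Lambda}\Big\{h(\lambda)+\frac{\|\lambda-v\|^2}{2\gamma}\Big\}.$$

## 3 Theoretical Analysis

### 3.1 Limits of the Existing Arguments

**Expected Smoothness.** In addition to a variance bound, Ko et al. (2024) prove the two-point estimate

$$\mathbb E\|g_M(\lambda)-g_M(\lambda')\|^2\le2\mathcal L\,\mathrm D_f(\lambda,\lambda'),$$

where $\mathrm D_f$ is the Bregman divergence of $f$. They combine it with the smoothness and strong convexity of $f$ (Domke, 2020) and a convergence theorem based on variance transfer (Gorbunov et al., 2020; Garrigos & Gower, 2023).

**Uncentered Second Moments.** Domke et al. (2023) start instead from the condition

$$\mathbb E\|g_M(\lambda)\|^2\le a\|\lambda-\lambda^*\|^2+b,$$

where $\lambda^*$ minimizes $F$, and take $\gamma\le\mu/(2a)$. This is simpler, but it counts the mean gradient as noise. For every $M$, one has $b\ge\|\nabla f(\lambda^*)\|^2>0$, and $a\ge L^2$ for a quadratic target with largest curvature $L$. The resulting complexity retains both $(L/\mu)^2$ and $1/\epsilon$ as $M\to\infty$. The conditions of Kim et al. (2025) behave in the same way. In contrast, the bound to be proved tends to the deterministic rate, of order $(L/\mu)\log(1/\epsilon)$.

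### 3.2 Complexity of BBVI on Finite-Sum Likelihoods

**The Mean Step.** Consider the gradient steps on the target and on the energy,

$$G(z)=z-\gamma\nabla\ell(z),\qquad\Phi(\lambda)=\lambda-\gamma\nabla f(\lambda).$$

Orthonormality gives $\lambda_{ij}=\mathbb E[u_j(\lambda u)_i]$. Together with (1), this yields

$$\Phi(\lambda)_{ij}=\mathbb E\big[u_j\,G_i(\lambda u)\big],\qquad(i,j)\in\mathcal E.\tag{2}$$

In words, the mean step applies gradient descent to the sample, takes the coefficients of the result along $u_0,\dots,u_d$, and keeps those allowed by the structure. The first operation contracts, and the other two cannot increase distances.

> **Lemma 1 (Contraction).** If $\ell$ is $\mu$-strongly convex and $L$-smooth and $0<\gamma\le1/L$, then $\Phi$ is $(1-\gamma\mu)$-Lipschitz.

*Proof.* See Appendix A.2.

**The Noise.** The structure affects the analysis only through the following bound. As in Ko et al., $\bar z_n$ denotes a stationary point of $\ell_n$.

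> **Theorem 1** (Ko et al., 2024, Theorem 2). If each $\ell_n$ is $L_n$-smooth, then, for every $\lambda\in\Lambda$,
> $$\operatorname{tr}\mathbb V g_M(\lambda)\le\frac NM(d^*+k_\varphi)\sum_{n=1}^NL_n^2\big(\|m_n-\bar z_n\|^2+\|C_n\|^2\big).$$

*Proof.* See Appendix A.3.

**Complexity of BBVI.** The mean squared error of a gradient step is the squared error of its mean plus its variance. Lemma 1 bounds the first term and Theorem 1 bounds the second, which gives the main theorem.

> **Theorem 2** (Ko et al., 2024, Theorem 3). Suppose that $\ell$ is $\mu$-strongly convex and $L$-smooth and that each $\ell_n$ is $L_n$-smooth. Let $\lambda^*$ minimize $F$, and put $\kappa=L/\mu$, $\kappa_n=L_n/\mu$, $\Delta_0=\|\lambda_0-\lambda^*\|$, and
> $$\begin{aligned}C_{\rm var}&=4\frac NM(d^*+k_\varphi)\sum_{n=1}^N\kappa_n^2\big(\|m_n^*-\bar z_n\|^2+\|C_n^*\|^2\big),\\ C_{\rm bias}&=2\frac NM(d^*+k_\varphi)\sum_{n=1}^N\kappa_n^2+\kappa.\end{aligned}$$
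> Given $\epsilon>0$, let $K=\max(C_{\rm var}/\epsilon,\,C_{\rm bias})$. With the fixed stepsize $\gamma=1/(\mu K)$, proximal SGD satisfies
> $$\mathbb E\|\lambda_T-\lambda^*\|^2\le\epsilon\qquad\text{for every }T\ge K\log\big(2\Delta_0^2/\epsilon\big).$$

*Proof.* See Appendix A.4.

**Remark 1 (Comparison with the original statement).** Ko et al. state the conclusion for $\lambda_{T+1}$, which is included above. The constants are the ones they state. Their proof takes $2\mathcal L/\mu$ as the bias constant, which evaluates to $C_{\rm bias}+\kappa$. Our argument gives $C_{\rm bias}$ itself.

### 3.3 Hierarchical Structured Families

Suppose that the model has $d_z$ global coordinates followed by $N$ local blocks of size $d_y$, and that $\ell_n$ uses the global coordinates and the $n$th block. In the *bordered block-diagonal* structure (Tan et al., 2020; Tan, 2021; Ko et al., 2024), the global rows of $C$ use only global columns. The rows of each local block use the global columns and the columns of that block. Hence $d^*=d_z+d_y$, while $d=d_z+Nd_y$. Substituting into Theorem 2 gives the following.

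> **Corollary 1** (Ko et al., 2024, Corollary 2). Take this structure under the assumptions of Theorem 2, and let $R^2=\max_n(\|m_n^*-\bar z_n\|^2+\|C_n^*\|^2)$. For $\epsilon\le C_{\rm var}/C_{\rm bias}$, we have $\mathbb E\|\lambda_T-\lambda^*\|^2\le\epsilon$ whenever
> $$T\ge4R^2\,\frac NM(d_z+d_y+k_\varphi)\sum_{n=1}^N\kappa_n^2\;\frac1\epsilon\log\frac{2\Delta_0^2}\epsilon.$$

## 4 Discussions

**Conclusions.** The complexity of structured BBVI follows from a contraction and a variance bound at the current iterate. The structure enters the contraction only by removing terms from Bessel's inequality. It enters the variance only by limiting how many noise coordinates multiply each component gradient.

**Related Works.** Theorems 1 and 2 and Corollary 1 are due to Ko et al. (2024), and our contribution is their proof. Several of its ingredients have precedents.

Domke (2020) introduced Bessel's inequality to this subject in order to prove that $f$ is smooth. We apply it to the whole gradient step, so that smoothness and strong convexity are used in a single estimate. Our proof of Theorem 1 is an entrywise version of the strategy of Domke (2019), which Ko et al. also follow, and Lemma 2 is a coordinatewise form of his moment identity. The use of Young's inequality to recenter such a bound at $\lambda^*$ comes from Domke et al. (2023). Treating a noisy gradient method as a contraction plus centered noise is classical; see Polyak (1987), or Dalalyan & Karagulyan (2019) for sampling. Gruhlke et al. (2024) view stochastic gradients as Monte Carlo estimates of projection coefficients in a different setting.

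Recent analyses address other regimes. Labarrière et al. (2026) track the minibatch size for projected SGD under quadratically growing noise, and Vaidyan et al. (2026) obtain last-iterate guarantees for convex problems under such noise. Condat & Richtárik (2026) give exact bounds for proximal SGD with bounded variance. Kim et al. (2026) improve the complexity of Gaussian BBVI by using Hessians. We know of no later proof of Theorem 2 itself.

**Limitations of the Present Analysis.** We retain the global smoothness and strong convexity assumptions of Ko et al. We also retain the quadratic dependence on the condition numbers $\kappa_n$, which they conjecture to be loose. Their separate counterexample for non-standardized parameterizations plays no role in the complexity theorem and is not revisited.

## A Proofs

### A.1 Auxiliary Lemma

> **Lemma 2.** For any matrix $W$ with columns $w_0,\dots,w_d$ and any $j\in\{0,\dots,d\}$,
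> $$\mathbb E\big[u_j^2\|Wu\|^2\big]=\|W\|^2+(\mathbb Eu_j^4-1)\|w_j\|^2.$$

*Proof.* The left side equals $\sum_{a,b}\langle w_a,w_b\rangle\,\mathbb E[u_j^2u_au_b]$. If $a\ne b$, say $a<b$, then $b\ge1$ and $u_b$ occurs to the first or third power, so the expectation vanishes by independence. If $a=b$, the expectation is $1$ when $a\ne j$ and $\mathbb Eu_j^4$ when $a=j$. ∎

### A.2 Contraction of the Mean Step (Lemma 1)

We first recall why $G$ is $(1-\gamma\mu)$-Lipschitz. If $\ell$ is twice continuously differentiable, the Jacobian $I-\gamma\nabla^2\ell$ is symmetric with eigenvalues in $[0,1-\gamma\mu]$. In general, convolve $\ell$ with a smooth, compactly supported probability density. This preserves $\mu$ and $L$, and the gradients converge pointwise as the support shrinks to the origin.

Now use (2) and apply Bessel's inequality in each row:

$$\begin{aligned}\|\Phi(\lambda)-\Phi(\lambda')\|^2&=\sum_{(i,j)\in\mathcal E}\Big(\mathbb E\big[u_j\big(G_i(\lambda u)-G_i(\lambda'u)\big)\big]\Big)^2\\&\le\mathbb E\|G(\lambda u)-G(\lambda'u)\|^2\\&\le(1-\gamma\mu)^2\,\mathbb E\|(\lambda-\lambda')u\|^2=(1-\gamma\mu)^2\|\lambda-\lambda'\|^2.\qquad∎\end{aligned}$$

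### A.3 Gradient Variance Bound (Theorem 1)

Let $W_n=[\,m_n-\bar z_n\;\;C_n\,]$, and let $D_n\in\mathbb R^d$ be $\nabla\ell_n(\lambda_{S_n}u)$ padded with zeros outside $S_n$. Since $\nabla\ell_n(\bar z_n)=0$, smoothness gives $\|D_n\|\le L_n\|W_nu\|$. By (1) and Cauchy–Schwarz,

$$\|g(\lambda;u)\|^2\le N\sum_{n=1}^N\sum_{(i,j)\in\mathcal E}u_j^2D_{n,i}^2\le N\sum_{n=1}^NL_n^2\sum_{j\in J_n}u_j^2\|W_nu\|^2.$$

The second inequality holds because a nonzero term has $i\in S_n$, and hence $j\in J_n$. By Lemma 2, the expectation of the last inner sum is at most

$$|J_n|\,\|W_n\|^2+(k_\varphi-1)\|W_n\|^2\le(d^*+k_\varphi)\|W_n\|^2.$$

Finally, independence of the $M$ samples gives $\operatorname{tr}\mathbb Vg_M(\lambda)\le\mathbb E\|g(\lambda;u)\|^2/M$. ∎

### A.4 Complexity with General Location-Scale Families (Theorem 2)

**The Optimum.** Strong convexity gives $\ell(z)\ge\frac\mu4\|z\|^2-c$ for some constant $c$, and hence $f(\lambda)\ge\frac\mu4\|\lambda\|^2-c$. The sublevel sets of $F$ are therefore compact subsets of $\Lambda$, so a minimizer $\lambda^*$ exists. Since $\Lambda$ is open, $\nabla f(\lambda^*)=-\nabla h(\lambda^*)$. Thus $\Phi(\lambda^*)$ is obtained from $\lambda^*$ by applying the map $x\mapsto x-\gamma/x$ to each $C_{ii}^*$.

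This map is a bijection from $(0,\infty)$ onto $\mathbb R$ with slope at least one. The first-order condition for $\operatorname{prox}_{\gamma h}$ says that it applies the inverse map to each diagonal entry of $C$ and leaves the other entries unchanged. Therefore,

$$\operatorname{prox}_{\gamma h}\text{ is 1-Lipschitz}\qquad\text{and}\qquad\operatorname{prox}_{\gamma h}(\Phi(\lambda^*))=\lambda^*.\tag{3}$$

**One Step.** Put $\Delta_t=\|\lambda_t-\lambda^*\|$. The matrices $W_n$ of Appendix A.3, evaluated at $\lambda_t$ and $\lambda^*$, satisfy $\|W_n\|^2\le2\Delta_t^2+2\|W_n^*\|^2$. Conditionally on $\lambda_t$, Theorem 1 therefore gives

$$\frac{\operatorname{tr}\mathbb Vg_M(\lambda_t)}{\mu^2}\le(C_{\rm bias}-\kappa)\Delta_t^2+\frac{C_{\rm var}}2\le(K-1)\Delta_t^2+\frac{K\epsilon}2.\tag{4}$$

Since $K\ge\kappa\ge1$, the stepsize $\gamma=1/(\mu K)$ is at most $1/L$, so Lemma 1 applies. We obtain

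$$\begin{aligned}\mathbb E[\Delta_{t+1}^2\mid\lambda_t]&\le\mathbb E\big[\|\lambda_t-\gamma g_M(\lambda_t)-\Phi(\lambda^*)\|^2\mid\lambda_t\big]&&\text{(by (3))}\\&=\|\Phi(\lambda_t)-\Phi(\lambda^*)\|^2+\gamma^2\operatorname{tr}\mathbb Vg_M(\lambda_t)&&\text{(unbiasedness)}\\&\le\Big(1-\frac1K\Big)^2\Delta_t^2+\frac{K-1}{K^2}\Delta_t^2+\frac\epsilon{2K}&&\text{(Lemma 1 and (4))}\\&=\Big(1-\frac1K\Big)\Delta_t^2+\frac\epsilon{2K}.\end{aligned}$$

Taking expectations and inducting on $t$,

$$\mathbb E\Delta_T^2\le\Big(1-\frac1K\Big)^T\Delta_0^2+\frac\epsilon2\le e^{-T/K}\Delta_0^2+\frac\epsilon2.$$

The right side is at most $\epsilon$ whenever $T\ge K\log(2\Delta_0^2/\epsilon)$. ∎
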